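# The Optimal Approximation of Maximal Couplings by Causal Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal mechanism for a categorical variable couples all of its interventional distributions through one source of noise. Lorberbom et al. (2021) showed that no mechanism makes every one of these couplings maximal, and that Gumbel-max comes within a factor of 2 of the maximal agreement probability. That factor is attained by Gumbel-max as soon as there are three outcomes. We prove that the best factor any mechanism can achieve on $K$ outcomes is $2-\Theta(1/K)$, and we give a simple mechanism with factor $2-2/(K+2)$. If the two sides may process the shared noise differently, as in correlated sampling, the best factor is instead $2-\Theta(K^{-2/3})$. The lower bounds rest on an exchange inequality for choice rules on sets of small constant density.

## 1 Introduction

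Counterfactual questions ask for more than experiments can reveal (Pearl, 2009). A trial may give the distribution of outcomes under each of two drugs, yet it cannot say how often a single patient would fare the same under both. Answering that requires a causal mechanism, and Oberst and Sontag (2019) proposed using the Gumbel-max trick for this purpose.

One natural requirement is that the factual and counterfactual outcomes coincide as often as their distributions permit. Lorberbom et al. (2021) proved two results about it. No mechanism meets the requirement for all pairs of distributions (their Proposition 2), and Gumbel-max misses it by a factor of at most 2 (their Corollary 2). Results on correlated sampling imply that the best possible factor tends to 2 as the number $K$ of outcomes grows (Bavarian et al., 2020). This leaves open how much can be gained for a given $K$.

We determine the gain up to absolute constants. We first formulate the problem and state the two rates: $1/K$ for causal mechanisms, and $K^{-2/3}$ for couplings that treat their two sides differently. Next, we reduce the lower bounds to an extremal problem about choosing one element from each set of a given size. We then describe mechanisms attaining both rates. Full proofs are in the appendices.

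## 2 Background

**Causal mechanisms and implicit couplings.** Let $[K]=\{1,\dots,K\}$. A *mechanism* consists of a noise variable $u$ and a map $f$ such that $f(u,p)\sim p$ for every distribution $p$ on $[K]$. Following Lorberbom et al., we call $(f(u,p),f(u,q))$ an *implicit coupling*. A *two-sided coupling* is a pair $(f(u,p),f'(u,q))$, where $f$ and $f'$ are possibly different mechanisms with the same noise. Their Gadget 2 is an implicit coupling, while their Gadget 1 is two-sided.

**Maximal couplings.** The largest agreement probability of any coupling of $p$ and $q$ is their *overlap*
$$\omega=\omega(p,q)=\sum_i\min(p_i,q_i)=1-\|p-q\|_{TV}.$$

**Gumbel-max couplings.** Gumbel-max returns $\arg\max_i(\log p_i+u_i)$ for independent standard Gumbel variables $u_i$. When $p_i,q_i>0$, Proposition 1 of Lorberbom et al. gives the equality in
$$\mathbb P(\text{both outputs equal } i)=\Big(\sum_k\max\Big(\frac{p_k}{p_i},\frac{q_k}{q_i}\Big)\Big)^{-1}\ \ge\ \frac{\min(p_i,q_i)}{2-\omega}.\tag{1}$$
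The inequality follows from $\sum_k\max(p_k,q_k)=2-\omega$. For $p=(1-\tau,0,\tau)$ and $q=(0,1-\tau,\tau)$, the overlap is $\tau$ and the agreement probability is $\tau/(2-\tau)$. So the worst-case factor of Gumbel-max is exactly 2 for every $K\ge3$.

**Notation.** Constants in $O(\cdot)$, $\Omega(\cdot)$, $\Theta(\cdot)$, $\lesssim$ and $\gtrsim$ are absolute. We write $A+i$ and $A-i$ for adding and removing an element.

## 3 Problem Statement: How Close to Maximal Can a Mechanism Be?

Let $r_K$ be the infimum of all $r$ for which some mechanism on $[K]$ satisfies
$$\omega(p,q)\le r\cdot\mathbb P\big(f(u,p)=f(u,q)\big)\qquad\text{for all }p,q.$$
Define $r'_K\le r_K$ in the same way for two-sided couplings. The results of Lorberbom et al. give $1<r_K\le 2$ for $K\ge3$.

**Theorem 1.** *There is an absolute constant $C_0$ such that, for all $K\ge2$,*
$$2-\frac{C_0}{K}\ \le\ r_K\ \le\ 2-\frac{2}{K+2}.$$
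*Moreover, $r_3=3/2$.*

**Theorem 2.** $r'_K=2-\Theta(K^{-2/3})$.

For large $K$, then, two-sided couplings can achieve a strictly better factor than every implicit coupling, learned or otherwise. Both lower bounds also hold for mechanisms defined only on finite logits.

## 4 Limits of Implicit Couplings

### 4.1 From mechanisms to choice rules

A *choice rule* selects an element $f(P)\in P$ from every $m$-subset $P$ of an $N$-element ground set. Applying a mechanism with fixed noise to uniform distributions on $m$-sets gives a choice rule. Define
$$\operatorname{agr}(f,f')=\mathbb P\big(f(P)=f'(P')\big),$$
where $(P,P')$ is uniform among pairs of $m$-sets with $|P\cap P'|=1$.

The uniform distributions on such a pair have overlap $1/m$, while the rule $f(P)=\min P$ has agreement $1/(2m-1)$. To obtain Theorem 1, we must show that this rule is essentially optimal even when $m$ is proportional to $N$.

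### 4.2 Promoting the most popular element

Let $f^j$ be the rule that selects $j$ whenever $j$ is available and otherwise follows $f$.

**Proposition 1.** *There is an absolute $s_0>0$ with the following property. Let $m\ge2$ and $s=(m-1)/(N-1)\le s_0$. Let $f,f'$ be choice rules, and let $j$ be an element that $f$ selects most often. Then*

*(a)* $\operatorname{agr}(f^j,f^j)\ge\operatorname{agr}(f,f)$;

*(b)* $\operatorname{agr}(f^j,f'^j)\ge\operatorname{agr}(f,f')-O(s^2/N)$.

Appendix C sets up the proof. Part (b) is proved in Appendix D and part (a) in Appendix E.

Part (a) is the main difficulty, because it allows no error term. We write the change in agreement as the mean of a local quantity. This quantity can be positive when a random set contains two relevant elements, but it can be negative only when the set contains three. The expansion of Kneser graphs turns this observation into a bound on the negative part by a small multiple of the positive part, however small both are.

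Repeated promotion gives the following.

**Corollary 1.** *For choice rules on the $m$-subsets of $[K]$, where $2\le m\le s_0K/2$,*
$$\operatorname{agr}(f,f)\le\frac1{2m-1}+2^{1-2m},\qquad \operatorname{agr}(f,f')\le\frac{1+O(m^2/K^2)}{2m-1}+2^{1-2m}.$$

Taking $m$ of order $K$ and of order $K^{2/3}$, respectively, yields the lower bounds in Theorems 1 and 2. See Appendix F.

## 5 Mechanisms with the Optimal Rates

### 5.1 Mechanism 1: reserved intervals

Gumbel-max is weakest on outcomes of small probability, so we reserve part of the noise space for them. Assign to outcome $i$ the interval of length $\min(p_i,1/K)$ starting at $(i-1)/K$. Fill the rest of $[0,1)$ from left to right with the remaining masses $(p_i-1/K)_+$. The *interval mechanism* returns the owner of a uniform point.

Mechanism 1 uses a shared coin to run the interval mechanism with probability $1/(K+1)$, and Gumbel-max otherwise.

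**Proposition 2.** *Under Mechanism 1, for all $p,q$ and $i$,*
$$\mathbb P(\text{both outputs equal } i)\ge\frac{K+2}{2K+2}\,\min(p_i,q_i).$$

The proof is in Appendix A. Sampling takes $O(K)$ operations.

**Sampling counterfactuals.** The coin is independent of the observed outcome, since both branches have the same marginals. In the interval branch, the posterior noise is uniform on the set owned by that outcome. In the other branch, the Gumbel posterior sampler of Oberst and Sontag applies.

### 5.2 Mechanism 2: opposite rotations

Draw a shared sequence of independent uniform points $(i,v)\in[K]\times[0,1]$. A distribution $p$ *accepts* a point if $v\le p_i$. The sampler of Kleinberg and Tardos (2002) returns the label $i$ of the first accepted point.

Fix $t\in(0,1)$, and call a point *low* if $v\le t$ and *high* otherwise. Put $L_p=\sum_i\min(p_i,t)$. Mechanism 2 is a two-sided coupling that mixes the following branches.

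**Rotation branch.** Group the low points, in order, into consecutive triples, and view each triple as a cycle. Each side selects its first accepted point, except when that point is low and the side accepts exactly two points of its triple. In that case:

- the left side selects the accepted point whose cyclic successor it rejects;
- the right side selects the accepted point whose cyclic predecessor it rejects.

**Low-first branch.** Let points of $[K]\times[0,t]$ arrive as a shared Poisson process of unit intensity. Return the label of the first accepted point if it arrives by time $T_p=-\log(1-L_p)/L_p$, where $T_p=\infty$ if $L_p=1$. Otherwise sample proportionally to $(p_i-t)_+$.

**Proposition 3.** *For large $K$, there are a threshold $t=\Theta(K^{-2/3})$ and a mixture of these branches whose agreement probability is at least $\big(\tfrac12+\Omega(K^{-2/3})\big)\omega(p,q)$ for all $p,q$.*

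The proof is in Appendix B. Rotation helps when both distributions consist mostly of small atoms, and the low-first branch compensates when they do not.

## 6 Related Work

The guarantee $\omega/(2-\omega)$ comes from Broder (1997), Kleinberg and Tardos (2002), and Holenstein (2007). Formula (1) also appears in Moulton and Jiang (2018), Angel and Spinka (2019), and Daliri et al. (2025). Yi et al. (2027) extend it to several draft samples. Moulton and Jiang prove that Gumbel-max is Pareto optimal, so a mechanism with a better worst-case factor must do worse on some pairs. Li and Anantharam (2019) study the ratio of *disagreement* probabilities, which is a different quantity from $r_K$.

The closest lower bounds are those of Bavarian et al. (2020). They show that the guarantee above is essentially optimal over unbounded alphabets, which implies $r'_K\to2$. The distortion bound for Braun-Blanquet similarity of Chierichetti et al. (2019) likewise implies $r_K\to2$. We know of no earlier determination of either rate.

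Our reduction to choice rules is the constrained agreement reduction of Bavarian et al. Their analysis uses independent sets. Independent $m$-sets cannot give either rate here: they satisfy $\mathbb E\omega^2/\mathbb E\omega\ge\max(1/m,m/K)\ge K^{-1/2}$, so by (1) Gumbel-max already has factor $2-\Omega(K^{-1/2})$ on average over them. Our sets are negatively correlated, a regime those authors raise as an open question.

The rotation of a single triple is the three-element case of a strategy of Rivest, described by Bavarian et al., for sets that cover the ground set and meet in one point. The interval mechanism is a rescaled round of the Kleinberg–Tardos sampler.

## 7 Discussion

The factor 2 of Gumbel-max can be improved for every $K$, and the order of the best improvement depends on whether both sides must use the same mechanism. The improvement is substantial for a few outcomes and vanishes polynomially as $K$ grows.

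We have not optimized constants, and the proof gives a very small $s_0$. We do not know whether $K(2-r_K)$ converges, or the value of $r_K$ for any $K\ge4$.

## A Analysis of Mechanism 1

**Proof of Proposition 2.** Let $x=\min(p_i,q_i)>0$. The interval mechanism returns $i$ on both sides with probability at least $\min(x,1/K)$. By (1), Gumbel-max does so with probability at least $x/(2-x)$.

If $x\le1/K$, the ratio of the mixed probability to $x$ is at least
$$\frac1{K+1}+\frac K{2(K+1)}=\frac{K+2}{2K+2}.$$
If $x>1/K$, Cauchy–Schwarz shows that it is at least
$$\frac1{K(K+1)}\Big(\frac1x+\frac{K^2}{2-x}\Big)\ge\frac{K+1}{2K}\ge\frac{K+2}{2K+2}.\qquad\square$$

Summing over $i$ gives the upper bound in Theorem 1.

**Three outcomes.** Use inverse-CDF sampling with a shared uniformly random ordering of the outcomes. Outcome $i$ is first or last with probability $2/3$, and then both sides return it with probability $\min(p_i,q_i)$. Thus $r_3\le3/2$.

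For the converse, use the example of Angel and Spinka and of Lorberbom et al.: the uniform distributions on $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$. Each pair has overlap $1/2$, and at most one pair can agree at a time. Some pair therefore agrees with probability at most $1/3$, so $r_3\ge3/2$.

## B Analysis of Mechanism 2

Put $\rho=1/(tK)$ and assume that $\rho$ is below a small absolute constant. Write
$$\omega_0=\sum_i\min(p_i,q_i,t),\qquad H=\max(1-L_p,1-L_q).$$
Note that $\omega_0\le\omega$, with equality if $\omega\le t$.

**Marginals.** In the rotation branch, condition on which points are low and which are accepted by $p$. This determines the selected position, and the accepted low points have identically distributed labels. Replacing one accepted low point by another therefore preserves the output law.

In the low-first branch, accepted points arrive at rate $L_p$, and one arrives by time $T_p$ with probability $L_p$. Label $i$ thus receives mass $\min(p_i,t)$ from the process and $(p_i-t)_+$ from the fallback.

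**Rotation branch.** Without rotation, both sides select the same point with probability $\omega/(2-\omega)\ge\omega/2+\omega^2/4$. Rotation does not affect selections of high points.

A low point is accepted by $p$, by $q$, and by both with respective probabilities
$$a=\rho L_p,\qquad b=\rho L_q,\qquad \gamma=\rho\omega_0.$$
The runs of high points between low points are independent of each other and of the low points. A run contains a point accepted by $p$ with probability $y/(1+y)$, where $y=\rho(1-L_p)$. The same holds for $q$.

Call a triple *reached* if neither side accepts a point before its first point. A low point together with the following run contains an accepted point with probability $\Theta(\rho)$. Hence the expected number of reached triples is $\Theta(1/\rho)$.

Condition on reaching a given triple, and first suppose that no high point inside it is accepted. Without rotation, the probability of a common selection in the triple is
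$$\gamma\sum_{k=0}^2(1-a-b+\gamma)^k=\gamma\big(3-3(a+b)+(a+b)^2+O(\gamma)\big).$$
With rotation it is at least
$$3\gamma(1-a)(1-b)+\gamma a(a-\gamma)+\gamma b(b-\gamma).$$
The first term counts a commonly accepted point whose successor the left side rejects and whose predecessor the right side rejects. In the other two terms, one side accepts all three points and so selects the first, while the other side selects it without accepting all three. Subtracting, the gain is at least $\gamma(ab-O(\gamma))$.

Rotation can affect a common selection only if one point of the triple is accepted by both sides and another by at least one side. This has probability $O(\gamma\rho)$. Independently, a high point inside the triple is accepted with probability $O(\rho H)$. So the high points change the gain by $O(\gamma\rho^2H)$.

Sum over the reached triples and use $L_pL_q\ge1-2H$. For absolute constants $\kappa_1,C_1>0$, the rotation branch agrees with probability at least
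$$\frac\omega2+\frac{\omega^2}4+\kappa_1\rho^2\omega_0-C_1\rho\,\omega^2-C_1\rho^2H\omega_0.\tag{2}$$

**Low-first branch.** The time $T_p$ is increasing in $L_p$ and is at least 1. Hence $T=\min(T_p,T_q)$ satisfies $e^{-(2-H)T}=He^{-T}\le H/e$. Commonly accepted points arrive at rate $\omega_0$, and points accepted by either side arrive at rate at most $2-H$. The agreement probability is therefore at least
$$\omega_0\int_0^Te^{-(2-H)x}\,dx\ \ge\ \omega_0\,\frac{1-H/e}{2-H}\ \ge\ \omega_0\Big(\frac12+\frac H{16}\Big).\tag{3}$$

**The mixture.** Use the low-first branch with probability $16C_1\rho^2$. For small $\rho$, (2) and (3) give agreement probability at least
$$\frac\omega2+\frac{\omega^2}8+\frac{\kappa_1}2\rho^2\omega_0-8C_1\rho^2(\omega-\omega_0).$$
Choose $t=(128C_1)^{1/3}K^{-2/3}$, so that $t=128C_1\rho^2$. If $\omega\le t$, this bound is at least $(\frac12+\frac{\kappa_1}2\rho^2)\omega$. If $\omega>t$, it is at least $(\frac12+\frac t{16})\omega$. This proves Proposition 3. $\square$

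The upper bound in Theorem 2 follows, with Proposition 2 covering bounded $K$.

## C The Effect of Promoting an Element

In Appendices C–E, $s=(m-1)/(N-1)$ is below a sufficiently small absolute constant. Note that $s\le m/N\le m/(N-1)\le2s$.

### C.1 Two estimates for random sets

**Lemma 1 (mixing).** *Let $U,U'$ be uniformly random disjoint subsets of an $n$-set, with prescribed sizes at most $k\le n/2$. Put $\lambda=k/(n-k)$. For real functions $\phi,\psi$,*
$$|\operatorname{Cov}(\phi(U),\psi(U'))|\le\lambda\sqrt{\operatorname{Var}\phi(U)\operatorname{Var}\psi(U')}.$$
*Equivalently, $\operatorname{Var}\mathbb E[\psi(U')\mid U]\le\lambda^2\operatorname{Var}\psi(U')$. If both sizes equal $k$, then also*
$$\operatorname{Cov}(\phi(U),\phi(U'))\le\lambda^2\operatorname{Var}\phi(U).$$

*Proof.* The normalized adjacency matrix of the disjointness graph on $k$-sets has eigenvalues
$$(-1)^d\prod_{l<d}\frac{k-l}{n-k-l},\qquad 0\le d\le k,$$
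where $d=0$ corresponds to the constants (Lovász, 1979). This gives all the claims when both sizes are $k$. For smaller sizes, draw $U,U'$ uniformly inside two random disjoint $k$-sets and take conditional expectations. $\square$

In every application below, $\lambda=O(s)$.

**Lemma 2.** *Let $C$ be a uniform $m$-subset of a set of size at most $N$, and let $I$ consist of $t\ge2$ elements of that set. Then*
$$\mathbb E(|C\cap I|-1)_+\gtrsim st\min(st,1).$$

*Proof.* We have $(|C\cap I|-1)_+\ge\frac12\sum_{i\in I}\mathbf 1[i\in C,\ C\cap I\ne\{i\}]$. Each event in the sum has probability at least $s(1-(1-s)^{t-1})$. $\square$

### C.2 An identity

Let $V$ be the ground set with $j$ removed, and let $A,B$ be uniform disjoint $(m-1)$-subsets of $V$. Define
$$g(A)=f(A+j),\qquad\mathcal E=\{A:g(A)\ne j\},\qquad\varepsilon=\mathbb P(A\in\mathcal E).$$
Primes denote the corresponding objects for $f'$. Put
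$$c=\mathbb P\big(A\in\mathcal E,\ f'(B+g(A))\ne g(A)\big),\qquad b=\mathbb P(A\in\mathcal E,\ B\in\mathcal E'),$$
and define $c'$ by exchanging $f$ and $f'$. We claim that
$$\operatorname{agr}(f^j,f'^j)-\operatorname{agr}(f,f')=\frac{c+c'-b}{N}.\tag{4}$$

Let $M$ be the number of ordered pairs $(A,B)$, so that there are $NM$ pairs $(P,P')$.

- Among pairs meeting in $j$, promotion adds $M(\varepsilon+\varepsilon'-b)$ agreements.
- Among pairs with $j\in P\setminus P'$, it destroys all agreements. These have the form $(A+j,\,B+g(A))$ with $A\in\mathcal E$, and there are $M(\varepsilon-c)$ of them.
- Symmetrically, it destroys $M(\varepsilon'-c')$ agreements with $j\in P'\setminus P$.

All other pairs are unaffected, which proves (4).

### C.3 Statistics of single elements

For $i\in V$ and a uniform $(m-2)$-subset $X$ of $V-i$, put
$$a_i(X)=\mathbf 1[g(X+i)=i],\qquad H_i(X)=\mathbb P\big(f(B+i)\ne i\mid A=X+i\big).$$
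Let $\alpha_i=\mathbb Ea_i$ and $h_i=\mathbb EH_i$. Thus $h_i=\mathbb P(f(C)\ne i\mid i\in C)$ for a uniform $m$-subset $C$ of $V$. The definitions and Lemma 1 give
$$\varepsilon=s\sum_i\alpha_i,\qquad c=s\sum_i\mathbb E[a_iH'_i],\qquad s\sum_i(1-h_i)\le1,\qquad\operatorname{Var}H_i\lesssim s^2h_i(1-h_i).\tag{5}$$

Since $f$ selects $j$ at least as often as $i$, we have $s(1-\alpha_i)+(1-s)h_i\ge\varepsilon$. Consequently
$$h_i\ge\theta_i:=\varepsilon-s+s\alpha_i.\tag{6}$$

Finally, for $y\ge 0$ below a small absolute constant,
$$\#\{i:h_i\le y\}\le1+O(y/s).\tag{7}$$
Indeed, suppose this set $I$ has $t\ge2$ elements. At most one element of $C$ is selected, so $\mathbb E(|C\cap I|-1)_+\le2sty$. Lemma 2 gives $\min(st,1)\lesssim y$, and hence $st\lesssim y$.

Statements (5) and (7) also hold with $f$ and $f'$ exchanged.

## D Proof of Proposition 1(b)

Let $W=s\sum_i\alpha_ih'_i$ and $W'=s\sum_i\alpha'_ih_i$. For $0<\eta<1/2$, Cauchy–Schwarz and (5) give
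$$\mathbb E[a'_iH_i]\ge\alpha'_ih_i-O(s)\sqrt{\alpha'_ih_i(1-h_i)}\ge(1-\eta)\alpha'_ih_i-O(s^2/\eta)(1-h_i).$$
Hence $c'\ge(1-\eta)W'-O(s^2/\eta)$, and likewise $c\ge(1-\eta)W-O(s^2/\eta)$.

Apply (7) with $y$ a sufficiently small constant multiple of $\varepsilon'$. Elements with $h_i\le y$ then contribute at most $s+\varepsilon'/2$ to $\varepsilon'=s\sum_i\alpha'_i$, so $W'\ge y(\varepsilon'/2-s)$. The same argument applies to $W$. Thus, for an absolute $\kappa\in(0,1]$,
$$W'\ge\kappa\varepsilon'^2-O(s^2),\qquad W\ge\kappa\varepsilon^2-O(s^2).$$

Also, $W'\ge\varepsilon'(\varepsilon-s)$ by (6), and $b\le\varepsilon\varepsilon'+O(s)(\varepsilon+\varepsilon')$ by Lemma 1. Split $(1-\eta)W'=(1-2\eta)W'+\eta W'$ and use one bound on each part. This yields
$$c+c'-b\ge\frac\kappa2\varepsilon^2-2\eta\varepsilon\varepsilon'+\eta\kappa\varepsilon'^2-O(s)(\varepsilon+\varepsilon')-O(s^2/\eta).$$
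For $\eta=\kappa^2/4$ the quadratic form is positive definite, so the right side is at least $-O(s^2)$. Now apply (4). $\square$

## E Proof of Proposition 1(a)

Here $f=f'$, and by (4) we must prove $2c\ge b$. Put $x=\varepsilon/s=\sum_i\alpha_i$ and $\alpha=\max_i\alpha_i$.

### E.1 The case $x\ge5/2$ or $\alpha\ge3/4$

In this case $\varepsilon\ge3s/4$. Fix $\eta=1/100$ and let $\pi_i=\mathbb P(H_i<\theta_i-\eta\varepsilon)$.

If $\pi_i>0$, then $h_i\ge\theta_i>\eta\varepsilon$. Since $\theta_i\le\varepsilon$, we also have $\theta_i-\eta\varepsilon\le(1-\eta)h_i$. Chebyshev's inequality and (5) then give
$$\pi_i\lesssim s^2(1-h_i)/h_i.$$
By (5), the indices with $h_i>\sqrt s$ contribute $O(\sqrt s)$ to $\sum_i\pi_i$. By (7) there are $O(s^{-1/2})$ other indices, and each contributes $O(s^2/\varepsilon)=O(s)$. Thus $\sum_i\pi_i=O(\sqrt s)$.

Since $\mathbb E[a_iH_i]\ge\alpha_i(\theta_i-\eta\varepsilon)-\varepsilon\pi_i$, we obtain
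$$c\ge(1-\eta-O(\sqrt s))\varepsilon^2-s\varepsilon+s^2\alpha^2.$$
The last part of Lemma 1 gives $b\le\varepsilon^2+O(s^2)\varepsilon=(1+O(s))\varepsilon^2$. For small $s$, therefore,
$$2c-b\ge s^2\Big(\frac{19}{20}x^2-2x+2\alpha^2\Big).$$
The bracket is positive if $x\ge5/2$. If $\alpha\ge3/4$, it is at least $-20/19+9/8>0$.

### E.2 The remaining case: a local formula

From now on, $x<5/2$ and every $\alpha_i<3/4$. For an $(m-2)$-set $X\subset V$, define
$$Z(X)=\{i\in V\setminus X:g(X+i)=i\},\qquad z(X)=|Z(X)|.$$
Let $X,Y,C$ be uniform pairwise disjoint subsets of $V$ of sizes $m-2$, $m-2$ and $m$. Then
$$\mathbb Ez(X)\le x<5/2,\qquad\mathbb P(z(X)\ge3)\le5/6.\tag{8}$$
Put $S=Z(X)\cap C$, $S'=Z(Y)\cap C$ and $w=f(C)$. Define
$$\sigma=|S\setminus\{w\}|+|S'\setminus\{w\}|-|S||S'|+|S\cap S'|.$$

Choosing a uniform $i\in C$ and taking $(A,B)=(X+i,C-i)$ gives $c=\frac{m-1}m\mathbb E|S\setminus\{w\}|$, because $i$ is uniform in $A$ given $(A,B)$. Similarly, choosing distinct uniform $i,k\in C$ and taking $(A,B)=(X+i,Y+k)$ gives
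$$b=\frac{m-1}m\,\mathbb E\big[|S||S'|-|S\cap S'|\big].\tag{9}$$
Hence $2c-b=\frac{m-1}m\mathbb E\sigma$. Direct substitution shows that
$$\sigma=\begin{cases}|S\setminus\{w\}|&\text{if }S'=\varnothing,\\ \mathbf 1[w\ne k]-\mathbf 1[w\in S]+\mathbf 1[k\in S]&\text{if }S'=\{k\},\\ 2-\mathbf 1[w\in S]-\mathbf 1[w\in S']-|S\setminus S'|&\text{if }|S'|=2.\end{cases}\tag{10}$$
The same formulas hold with $S$ and $S'$ exchanged. In particular,
$$\sigma<0\quad\Longrightarrow\quad|S|\ge2,\quad|S'|\ge2,\quad|S\cup S'|\ge3.\tag{11}$$

Write $\sigma=\sigma_+-\sigma_-$ and $G=\mathbb E\sigma_+$. We will prove $\mathbb E\sigma_-\lesssim s^{1/20}G$, which implies $\mathbb E\sigma\ge0$ for small $s$.

### E.3 Quantities controlled by the positive part

Let $d=|Z(X)\setminus(Y\cup Z(Y))|$. We first note that
$$z(Y)\le2,\ d\ge2\quad\Longrightarrow\quad\mathbb E[\sigma_+\mid X,Y]\gtrsim sd\min(sd,1).\tag{12}$$
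Indeed, $C$ avoids $Z(Y)$ with probability $1-O(s)$. On that event $\sigma\ge(|S|-1)_+$, and Lemma 2 applies.

Fix $\delta=1/100$. For a two-element set $T\subset V$, call $Q\subset V\setminus T$ *$T$-rich* if a uniform $(m-2)$-subset $Y$ of $V\setminus(T\cup Q)$ satisfies $Z(Y)=T$ with probability at least $\delta$.

**Lemma 3.** *Fix a size at most $2m$, and let $Q_T$ be a uniform subset of $V\setminus T$ of that size. Then*
$$s^2\sum_T\mathbb P(Q_T\text{ is }T\text{-rich})\lesssim G.$$

*Proof.* Fix $T$ and draw $Q=Q_T$. *Independently of $Q$*, draw uniform disjoint $(m-2)$-subsets $X,D$ of $V\setminus T$. Then draw a uniform $(m-2)$-set $Y$ outside $T\cup Q\cup X\cup D$. By symmetry, $(X,Y,D\cup T)$ has the law of $(X,Y,C)$ conditioned on $T\subset C$.

Consider the event
$$\mathcal G=\{Z(X)\cap D=\varnothing,\ \ f(D\cup T)\notin Z(X)\cap T\}.$$
By (8), its first condition fails with probability $O(s)$. By Lemma 1, its second fails with probability at most
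$$\sum_{k\in T}\mathbb P(f(D\cup T)=k)\,\mathbb P(k\in Z(X))+O(s)\le\frac34+O(s).$$
Thus $\mathbb P(\mathcal G)\ge1/5$. Moreover, $\mathcal G$ is independent of $Q$.

Condition on a $T$-rich $Q$, and on $X\cap Q$ and $D\cap Q$. The sets $Y$ and $(X\cup D)\setminus Q$ are now uniform disjoint subsets of $V\setminus(T\cup Q)$, of fixed sizes at most $2m$. Apply Lemma 1 to $\mathbf 1[Z(Y)=T]$ and to the conditional probability of $\mathcal G$ given $(X\cup D)\setminus Q$. Averaging over the two intersections gives
$$\mathbb P(\mathcal G,\ Z(Y)=T\mid Q)\ge\delta/5-O(s)\ge\delta/10.$$

On this event $S\subset S'=T$ and $w\notin S$, so $\sigma\ge1$ by (10). Since $\mathbb P(T\subset C)=\Theta(s^2)$, the original triple $(X,Y,C)$ satisfies
$$\mathbb P(Z(Y)=T,\ \sigma\ge1)\gtrsim s^2\,\mathbb P(Q_T\text{ is }T\text{-rich}).$$
The events on the left are disjoint for different $T$, and summing proves the lemma. $\square$

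Let $\nu_t=\mathbb E\big[z(X)\mathbf 1[z(X)\ge t]\big]$ and $\mathcal E_t=\{A\in\mathcal E:z(A-g(A))\ge t\}$. The members of $\mathcal E_t$ correspond bijectively to pairs $(X,i)$ with $i\in Z(X)$ and $z(X)\ge t$. Hence
$$\mathbb P(A\in\mathcal E_t)=\frac{m-1}{N-m+1}\,\nu_t=(1+O(s))\,s\nu_t.\tag{13}$$

**Lemma 4.** *For $3\le t\le s^{-1/2}$, we have $ts^2\nu_t\lesssim G$.*

*Proof.* Give $(X,Y)$ the weight $z(X)\mathbf 1[z(X)\ge t]$, whose expectation is $\nu_t$. We bound the expected weight of four events that cover all possibilities.

*(i) $z(Y)\ge3$.* Put $A=X+i$, with $i$ uniform outside $X\cup Y$. Then
$$s\,\mathbb E\big[|Z(X)\setminus Y|\,\mathbf 1[z(X)\ge t,\ z(Y)\ge3]\big]\le\mathbb P(A\in\mathcal E_t,\ z(Y)\ge3).$$
By Lemma 1, (8) and (13), the right side is at most $(\frac56+O(s))s\nu_t+O(s)\sqrt{s\nu_t\nu_3}$. The omitted elements of $Z(X)\cap Y$ contribute weight $O(s)\nu_t$. So this event has weight at most $\frac56\nu_t+O(\sqrt s)\nu_3$.

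*(ii) $|Z(X)\cap Y|\ge z(X)/5$.* By Markov's inequality given $X$, the weight is $O(s)\nu_t$.

*(iii) $z(X)=3$, and $Z(Y)$ is a two-element subset of $Z(X)$.* This has zero weight unless $t=3$. Given $X$, each of the three subsets $T$ occurs with probability at most $\delta$, unless $X$ is $T$-rich. By Lemma 3, the weight is at most $3\delta\nu_t+O(G/(ts^2))$.

*(iv) None of the above.* We claim that $d\ge\max(2,2z(X)/5)$ whenever the weight is nonzero. If $z(X)\in\{3,4\}$, then $Z(X)\cap Y=\varnothing$, and $d\ge2$ because (i) and (iii) fail. If $z(X)\ge5$, then $d\ge4z(X)/5-2\ge2z(X)/5$. By (12), $\mathbb E[\sigma_+\mid X,Y]\gtrsim ts^2z(X)$, so the weight is $O(G/(ts^2))$.

Since $5/6+3\delta<1$, these bounds imply
$$\nu_t\lesssim\sqrt s\,\nu_3+G/(ts^2).$$
Taking $t=3$ gives $\nu_3\lesssim G/s^2$. Substituting this back proves the lemma for $t\le s^{-1/2}$. $\square$

**Lemma 5.** *The event $F=\{z(X)=2,\ |S|=1,\ w\notin S\}$ has probability $O(G)$.*

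*Proof.* The event $F$ depends only on $(X,C)$. On $F$, write $Z(X)=\{i,k\}$ with $i\in C$ and $k\notin C$. Given $(X,C)$, the set $Y$ contains $k$ with probability $O(s)$. If $k\notin Y$, one of the following holds.

*(i) $w\notin Z(Y)$ or $i\in Z(Y)$.* Then $\sigma\ge1$ by (10), so this contributes at most $G$.

*(ii) $w\in Z(Y)$ and $z(Y)\ge3$.* The set $C$ contains an element of $Z(X)$ and a different element of $Z(Y)$. Given $X,Y$, this has probability $O(s^2z(Y))$. The contribution is $O(s^2\nu_3)=O(G)$ by Lemma 4.

*(iii) $w\in Z(Y)$, $z(Y)\le2$ and $Z(X)\cap Z(Y)=\varnothing$.* Here $d=2$. Given such $X,Y$, the event has probability $O(s^2)$, while $\mathbb E[\sigma_+\mid X,Y]\gtrsim s^2$ by (12). The contribution is $O(G)$.

*(iv) $Z(Y)=T$, where $T=\{w,k\}$.* Put $D=C\setminus\{i,w\}$ and $Q=X\cup D$. Given $(X,C)$ and $k\notin Y$, the set $Y$ is uniform outside $T\cup Q\cup\{i\}$. Conditioning on avoiding the extra element $i$ increases probabilities by a factor of at most $1+O(s)$. So (iv) has conditional probability at most $2\delta$ unless $Q$ is $T$-rich.

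It remains to bound the probability that $F$ holds and $Q$ is $T$-rich. On $F$, the map $(X,C)\mapsto(T,X,D)$ is injective, because $T$ and $Z(X)$ determine $k$, $i$ and $w$. For fixed $T$, the disjoint pairs $(X,D)$ outside $T$ are as numerous as the pairs $(X,C)$ with $T\subset C$. Therefore, taking $|Q_T|=2m-4$ in Lemma 3,
$$\mathbb P(F,\ Q\text{ is }T\text{-rich})\lesssim s^2\sum_T\mathbb P(Q_T\text{ is }T\text{-rich})\lesssim G.$$
Altogether, $\mathbb P(F)\le(2\delta+O(s))\mathbb P(F)+O(G)$. $\square$

### E.4 Bounding the negative part

Let $\Lambda=s^{-1/10}$. By (11) and symmetry, it suffices to bound the contribution to $\mathbb E\sigma_-$ from pairs with $z(X)\ge z(Y)\ge2$. There are four ranges.

*(i) $z(X)=z(Y)=2$.* By (11), a negative value requires $Z(X)\ne Z(Y)$ and $Z(X)\cup Z(Y)\subset C$. Fix $X,Y$ for which this is possible. Then $\mathbb E[\sigma_-\mid X,Y]=O(s^3)$.

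Choose $i\in Z(X)\setminus Z(Y)$ and $k\in Z(Y)\setminus Z(X)$. With probability $\Omega(s^2)$ we have $S=\{i\}$ and $S'=\{k\}$. Since $w$ differs from at least one of $i$ and $k$, either $F$ or its counterpart for $Y$ then occurs. By Lemma 5, the contribution is $O(s\,\mathbb P(F))=O(sG)$.

*(ii) $3\le z(X)<\Lambda$.* Here $\sigma_-\le\Lambda^2$, and $|S\cup S'|\ge3$ has conditional probability $O(\Lambda^3s^3)$. By Lemma 4, the contribution is $O(\Lambda^5s^3\nu_3)=O(\sqrt s\,G)$.

*(iii) $z(X)\ge\Lambda$ and $z(Y)=2$.* We have $\sigma_-\le|S||S'|-|S\cap S'|$, whose conditional mean is $O(s^2z(X))$. By Lemma 4, the contribution is $O(s^2\nu_\Lambda)=O(G/\Lambda)$.

*(iv) $z(X)\ge\Lambda$ and $z(Y)\ge3$.* Use the same bound on $\sigma_-$. The calculation giving (9) bounds the contribution by $2\,\mathbb P(A\in\mathcal E_\Lambda,\ B\in\mathcal E_3)$. By Lemma 1, (13), (8) and Lemma 4, this is
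$$\lesssim s^2\nu_\Lambda\nu_3+s^2\sqrt{\nu_\Lambda\nu_3}\ \lesssim\ s^2\sqrt{\nu_\Lambda\nu_3}\ \lesssim\ G/\sqrt\Lambda.$$

Thus $\mathbb E\sigma_-\lesssim s^{1/20}G$. For sufficiently small $s_0$ we conclude that $\mathbb E\sigma\ge0$, and hence $2c\ge b$. $\square$

## F Proofs of the Lower Bounds

**Proof of Corollary 1.** Fix $m$. Let $v_N$ be the maximum agreement on an $N$-element ground set, in either the one-rule or the two-rule setting. For $K/2<N\le K$ we have $s\le2m/K\le s_0$, so Proposition 1 applies.

After promotion, a pair agrees if it meets in $j$, which has probability $1/N$. It disagrees if exactly one set contains $j$. With probability $1-(2m-1)/N$, neither set contains $j$. Hence
$$v_N\le\frac{1+\beta}N+\Big(1-\frac{2m-1}N\Big)v_{N-1},$$
where $\beta=0$ for one rule and $\beta=O(m^2/K^2)$ for two. Subtract $(1+\beta)/(2m-1)$ from both sides and iterate, using $v_{\lfloor K/2\rfloor}\le1$. This gives
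$$v_K-\frac{1+\beta}{2m-1}\le\prod_{K/2<N\le K}\Big(1-\frac{2m-1}N\Big)\le\prod_{K/2<N\le K}\Big(1-\frac1N\Big)^{2m-1}\le2^{1-2m}.\qquad\square$$

**Completion of the proofs of Theorems 1 and 2.** Suppose an implicit or two-sided coupling achieves factor $r$. For each $m$-set $P$ and $0<\tau<1$, consider the strictly positive distribution
$$p_P=(1-\tau)\operatorname{Unif}(P)+\tau\operatorname{Unif}([K]).$$
For fixed noise, each side defines a choice rule: take its output on $p_P$ if that lies in $P$, and take $\min P$ otherwise. An implicit coupling gives the same rule on both sides.

The replacement occurs with probability at most $\tau$ on each side. Also, $\omega(p_P,p_{P'})\ge(1-\tau)/m$ when $|P\cap P'|=1$. Averaging over these pairs and over the noise gives
$$\frac{1-\tau}{rm}\le v_K+2\tau.$$
Letting $\tau\to0$ and applying Corollary 1,
$$\frac1r\le mv_K\le\frac12+O\Big(\frac1m+\beta\Big).$$

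For implicit couplings, take $m=\lfloor s_0K/2\rfloor$ to get $r_K\ge2-O(1/K)$. For two-sided couplings, take $m=\lceil K^{2/3}\rceil$ to get $r'_K\ge2-O(K^{-2/3})$. Both choices are admissible for large $K$, and enlarging the constants covers the remaining $K$. Together with Appendices A and B, this proves both theorems. $\square$
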